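\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPi}{\overline{\Pi}}
\newcommand{\id}{\mathrm{id}}

\title[At most two bands]{At most two bands: impulse dividends in the refracted L\'evy model with Parisian ruin and completely monotone jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dividend problem with fixed transaction costs for a refracted spectrally negative L\'evy process, when ruin is declared after a deterministic Parisian delay. If the L\'evy measure has a completely monotone density, we solve the problem for all parameter values: an explicit policy with at most two payment bands is optimal. The second band cannot be dropped. For a given Gaussian coefficient and an arbitrary L\'evy measure, a $(c_1,c_2)$ policy is optimal for all drifts, refraction rates, delays, discount rates and costs if and only if the model is a linear Brownian motion or a Cram\'er--Lundberg process with exponential claims. Finally, for every $n$ we construct a model with a log-convex L\'evy density in which no stationary policy with fewer than $n$ bands is optimal. Under classical ruin, all log-convex L\'evy densities need only one band.
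\end{abstract}

\maketitle

\section{Introduction}

A company that distributes its surplus rewards its owners today and becomes more fragile tomorrow. One of the tasks of risk theory is to say when this conflict is resolved by a simple rule. If every payment carries a fixed fee $\beta>0$, the simplest rule is the $(c_1,c_2)$ policy: wait until the surplus reaches $c_2$, then reduce it to $c_1$.

The best rule depends on what happens to a company in distress. Under Parisian ruin, it is closed only when its surplus has stayed negative for a given time $r$. In the refracted model of Kyprianou and Loeffen \cite{KL10}, it receives additional income at rate $\delta$ while the surplus is negative. Together these features describe a subsidy with a deadline. The exit problems for this model were solved by Lkabous, Czarna and Renaud \cite{LCR17}.

The dividend problem goes back to de Finetti \cite{F57}. For spectrally negative L\'evy processes it was expressed through scale functions in \cite{APP07}. Simple rules can fail \cite{AM05}, but Loeffen \cite{L08} proved that a barrier is optimal when the L\'evy density is completely monotone. A log-convex tail turned out to be enough \cite{LR10}. With transaction costs, a $(c_1,c_2)$ policy is optimal for log-convex densities \cite{L09a}. Renaud \cite{R23} obtained this for log-convex tails and exponentially distributed Parisian delays. Deterministic delays, without costs or refraction, were treated in \cite{CP14}.

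The problem considered here was posed by Czarna and Kaszubowski \cite{CK}. They showed that a $(c_1,c_2)$ policy is optimal if the Parisian refracted scale function is convex beyond the best level $c_2$. They checked this condition for two models: linear Brownian motion, and the Cram\'er--Lundberg process with exponential claims. Gao, Lv and He \cite{GLH} studied the same two examples with exponential delays. These papers give no condition on the L\'evy measure, and the earlier results suggest that complete monotonicity should be one. We show that it is not, and we find the optimal policy in that class. Our results are the following.

\begin{itemize}
\item For every completely monotone L\'evy density and all parameter values, there is an optimal policy with at most two payment bands (Theorem~\ref{thm:two}). We construct it and give an exact test for the second band. When there are two bands, the whole surplus is paid out in the lower one.
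\item Among all Gaussian coefficients and L\'evy measures, the two examples of \cite{CK} are the only ones for which a $(c_1,c_2)$ policy is optimal for all values of the drift and the other parameters (Theorem~\ref{thm:rigid}). So every other completely monotone model needs the second band for some parameters.
\item Over models with a log-convex L\'evy density, the number of bands needed by a stationary optimal policy has no upper bound (Theorem~\ref{thm:many}).
\end{itemize}

The lower band has a natural interpretation. Close to zero the subsidy absorbs the small claims, while a small reserve is of little use against the large ones. It may then be best to pay out a small reserve and to keep a larger one.

The proof of the first result rests on one structural fact. The Parisian refracted scale function is a \emph{signed} mixture of shifted scale functions, and for completely monotone jumps the Laplace transform of the mixing measure changes sign at most once. This property survives the insertion of a payment band, which stops the construction after two steps.

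Building a solution band by band is a known scheme. Avram, Palmowski and Pistorius \cite{APP15} developed it for L\'evy models with fixed costs and a given penalty at ruin. Policies with more than one lump-sum level also occur for diffusions \cite{BP12}. The closest relative of our second result that we know is due to Miao \cite{M26}. It concerns a renewal model with classical ruin, and characterises exponential claims by barrier optimality among claims with increasing hazard rate.

Section~\ref{sec:model} describes the model and proves the facts about scale functions that we need. Section~\ref{sec:impulse} contains the verification lemma, the solution for completely monotone jumps and the characterisation of the one-band models. Section~\ref{sec:ex} is devoted to examples, including those with many bands.

\section{Mathematical model}\label{sec:model}

\subsection{Surplus process}
Let $Y$ be a spectrally negative L\'evy process, without monotone paths, on a filtered space satisfying the usual conditions. Its Laplace exponent and generator are
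\begin{align*}
\psi_Y(\theta)&=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_{(0,\infty)}\bigl(e^{-\theta u}-1+\theta u\one_{\{u<1\}}\bigr)\Pi(du),\\
\Gamma F(x)&=\gamma F'(x)+\tfrac12\sigma^2F''(x)+\int_{(0,\infty)}\bigl(F(x-u)-F(x)+uF'(x)\one_{\{u<1\}}\bigr)\Pi(du).
\end{align*}
If $Y$ has bounded variation, it is a linear drift $c>0$ minus a driftless subordinator. Fix $\delta\ge0$ and put $X_t=Y_t+\delta t$, with exponent $\psi(\theta)=\psi_Y(\theta)+\delta\theta$. The uncontrolled surplus is the unique strong solution of
\[
dR_t=dY_t+\delta\one_{\{R_t<0\}}\,dt .
\]
It is a strong Markov process without upward jumps \cite{KL10}. For a discount rate $q>0$ we write
\[
\bPi(x)=\Pi(x,\infty),\qquad k(x)=q+\bPi(x).
\]
We say that (CM) holds if $\Pi$ has a completely monotone density; $\Pi=0$ is allowed. This is assumed only where stated.

\subsection{Dividend problem}
A strategy $\pi$ consists of stopping times $0\le T_1\le T_2\le\cdots$ tending to infinity, and of $\mathcal F_{T_n}$-measurable payments $\xi_n>0$. No payment may exceed the current surplus. The controlled surplus $U$ drops by $\xi_n$ at time $T_n$ and follows the equation for $R$ between payments. Thus the subsidy is triggered by the controlled surplus. For $r>0$ the Parisian ruin time is
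\[
\kappa^r=\inf\{t>0:\ t-\sup\{s\le t:U_s\ge0\}>r\},
\]
and we use the same symbol for $R$. For $\beta>0$ and $x\ge0$ let
\[
v_\pi(x)=\E_x\sum_{n\ge1}e^{-qT_n}(\xi_n-\beta)\one_{\{T_n<\kappa^r\}},\qquad v_*(x)=\sup_\pi v_\pi(x).
\]
The positive parts of the terms have an integrable sum, as Section~\ref{sec:repr} will show. A strategy is \emph{optimal} if $v_\pi=v_*$ on all of $[0,\infty)$.

A \emph{stationary policy} is a strategy given by a closed set $D\subset(0,\infty)$ and a Borel map $y:D\to[0,\infty)\setminus D$ with $y(x)<x$. Whenever the surplus is at $x\in D$, it is reduced to the target $y(x)$. The connected components of $D$ are the \emph{bands}. The $(c_1,c_2)$ policy has $D=[c_2,\infty)$ and $y\equiv c_1$.

\subsection{Exit problems and scale functions}
Let $W$ and $\WW$ be the $q$-scale functions of $X$ and $Y$. They vanish on $(-\infty,0)$, are continuous and increasing on $[0,\infty)$, and have Laplace transforms $1/(\psi-q)$ and $1/(\psi_Y-q)$. Let $\Phi$ be the right inverse of $\psi$, and let $\varphi>0$ solve $\psi_Y(\varphi)=q$. We write $(f*g)(x)=\int_0^xf(x-y)g(y)\,dy$ for $x\ge0$, and set $f*g=0$ on $(-\infty,0)$. In the bounded variation case, Laplace transforms give
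\begin{equation}\label{eq:renewal}
c\,\WW=\one_{[0,\infty)}+k*\WW .
\end{equation}

Put $n_r(dy)=e^{-qr}\frac yr\,\p(X_r\in dy)$ for $y>0$. The Parisian refracted scale function is
\begin{gather*}
V(x)=\int w(x;-y)\,n_r(dy),\\
w(x;-y)=W(x+y)+\delta\one_{\{x\ge0\}}\int_0^x\WW(x-u)W'(u+y)\,du .
\end{gather*}
Let $\kappa_a^+$ be the first time that $R\ge a$. By \cite[Theorem 4(iii) and (18)]{LCR17}, we have $V(0)=1$ and
\begin{equation}\label{eq:exit}
\E_x\bigl[e^{-q\kappa_a^+};\,\kappa_a^+<\kappa^r\bigr]=V(x)/V(a),\qquad 0\le x\le a .
\end{equation}
In particular $V$ is strictly increasing on $[0,\infty)$, and $V(x)$ is nonincreasing in $r$ for $x\geq0$.

Let $\vartheta(t)<1$ be the expectation of $e^{-qT}$, where $T$ is the exit time of $Y$ from $(-t,t)$. It does not depend on $\delta$ or $r$, and \eqref{eq:exit} gives
\begin{equation}\label{eq:growth}
V(x)\le\vartheta(t)V(x+t),\qquad x\ge t>0 .
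\end{equation}
We also use Kendall's identity in the form
\begin{equation}\label{eq:kendall}
\int_0^\infty e^{-sr}n_r(dy)\,dr=e^{-\Phi(q+s)y}\,dy,\qquad s>0 .
\end{equation}

Under (CM), there is a finite measure $\eta$ on $[0,\infty)$ such that \cite{L09b}
\begin{equation}\label{eq:spectral}
\WW(x)=\frac{e^{\varphi x}}{\psi_Y'(\varphi)}-\int e^{-\rho x}\,\eta(d\rho),\qquad x\ge0 .
\end{equation}
In this case $\WW$ is smooth on $(0,\infty)$ and $(\Gamma-q)\WW=0$ there \cite{APP07}.

\subsection{Properties of scale functions}
Let $m_r$ be the image of the measure $n_r(dy)W(du)$ on $\{0\le u\le y\}$ under the map $(y,u)\mapsto y-u$. Then $m_r([y,\infty))=V(-y)$ for $y\ge0$, so $m_r$ is a probability measure. Like $n_r$, it has all positive exponential moments.

\begin{prop}\label{prop:mixture}
Put $\mu_r=n_r-\delta m_r$. Then
\[
V(x)=\int_{[0,\infty)}\WW(x+y)\,\mu_r(dy),\qquad x\in\mathbb R .
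\]
Moreover, for $s>0$,
\begin{equation}\label{eq:mLT}
\int_0^\infty e^{-sr}m_r(dy)\,dr=\frac{\Phi(q+s)}{s}\,e^{-\Phi(q+s)y}\,dy .
\end{equation}
\end{prop}

\begin{proof}
Laplace transforms show that $\WW(x)=W(x)+\delta\int_{[0,x]}\WW(x-u)W(du)$. Hence
\[
w(x;-y)=\WW(x+y)-\delta\int_{[0,y]}\WW(x+y-u)\,W(du),\qquad x\in\mathbb R .
\]
Integrating against $n_r$ gives the first claim. The second follows from \eqref{eq:kendall} and $\int_{[0,\infty)}e^{-\Phi(q+s)u}W(du)=\Phi(q+s)/s$.
\end{proof}

For a signed measure $\mu$ write $\widehat\mu(\rho)=\int e^{-\rho y}\mu(dy)$. The next result is the key to the paper.

\begin{prop}\label{prop:sign}
Assume (CM). If $0<\rho<\rho'$ and $\widehat\mu_r(\rho')>0$, then $\widehat\mu_r(\rho)\ge\widehat\mu_r(\rho')$.
\end{prop}

\begin{proof}
\emph{Step 1: $\Phi(q+\cdot)$ is a complete Bernstein function.} For bounded variation, compare \cite{BKKK}; the following argument covers all cases. We use that the class of complete Bernstein functions is closed under composition, pointwise limits and the map $g\mapsto s/g(s)$ for $g\ne0$ \cite[Chapter 7]{SSV}. With $\Phi=\Phi(q)$,
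\[
\Theta(w):=\frac{\psi(\Phi+w)-q}{w}=\psi'(\Phi)+\frac{\sigma^2w}{2}+\int_0^\infty(1-e^{-wx})\int_x^\infty e^{-\Phi u}\,\Pi(du)\,dx .
\]
By (CM) the inner integral is completely monotone in $x$. So $\Theta$ is a complete Bernstein function, and $\Theta(0)>0$.

The function $\omega(s)=\Phi(q+s)-\Phi(q)$ solves $\omega=s/\Theta(\omega)$. The iterates $\omega_0=0$, $\omega_{n+1}(s)=s/\Theta(\omega_n(s))$ are complete Bernstein functions. Fix $s>0$. The map $w\mapsto s/\Theta(w)$ sends $(0,s/\Theta(0)]$ into itself. In the variable $\log w$ it is a strict contraction there, because concavity gives
\[
0\le \frac{w\Theta'(w)}{\Theta(w)}\le1-\frac{\Theta(0)}{\Theta(s/\Theta(0))} .
\]
Therefore $\omega_n\to\omega$, which completes the step.

\emph{Step 2: monotonicity in $r$.} Put $u_\rho(r)=\widehat n_r(\rho)$ and $\zeta_\rho(r)=\widehat m_r(\rho)$. Both are continuous in $r>0$. Indeed, each has the form $r^{-1}e^{-qr}\E G(X_r)$, where $G$ is continuous, vanishes on $(-\infty,0]$ and grows at most exponentially. By \eqref{eq:kendall} and \eqref{eq:mLT}, their Laplace transforms in $r$ are
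\begin{equation}\label{eq:uzeta}
\frac1{\rho+\Phi(q+s)}\qquad\text{and}\qquad\frac1s\cdot\frac{\Phi(q+s)}{\rho+\Phi(q+s)} .
\end{equation}
By Step 1, the second is a complete Bernstein function divided by $s$, that is, a Stieltjes function. So $\zeta_\rho$ is completely monotone, and hence log-convex. Formula \eqref{eq:uzeta} also gives $\zeta_\rho'=-\rho u_\rho$. Thus $j_\rho:=u_\rho/\zeta_\rho$ is nonincreasing in $r$.

\emph{Step 3: monotonicity in $\rho$.} Again by \eqref{eq:uzeta},
\[
u_\rho=u_{\rho'}+(\rho'-\rho)\,u_\rho*u_{\rho'},\qquad\zeta_\rho=\zeta_{\rho'}+(\rho'-\rho)\,u_\rho*\zeta_{\rho'} .
\]
Step 2 shows that $u_{\rho'}(t)\ge j_{\rho'}(r)\zeta_{\rho'}(t)$ for $t\le r$. Inserting this in the first identity and using the second, we get $j_\rho(r)\ge j_{\rho'}(r)$. Finally,
\[
\widehat\mu_r(\rho)=\zeta_\rho(r)\,\bigl(j_\rho(r)-\delta\bigr),
\]
and $\zeta_\rho(r)$ is positive and nonincreasing in $\rho$.
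\end{proof}

Step 3 is akin to the positive association of renewal processes with log-convex waiting time densities \cite{BW86}, although we do not use that result.

We also need the limit of a strong and short subsidy. For $z>0$ and $x\ge0$ define
\begin{equation}\label{eq:Vz}
V^z=1+\WW*k(z+\cdot),\qquad f(x)=\int_{[0,x]}k(z+x-u)\,\WW(du).
\end{equation}
The function $f$ is right-continuous, it is the right derivative of $V^z$, and $f\ge q\WW$.

\begin{lemma}\label{lem:limit}
Fix $Y$, $q$ and $z>0$. If $r=z/\delta$ and $\delta\to\infty$, then $V\to V^z$ locally uniformly on $[0,\infty)$.
\end{lemma}

\begin{proof}
Write $V_{\delta,r}$ for $V$, and $K=\psi_Y-q$. Fix $x\ge0$ and $\theta>\varphi$, and let $\Phi=\Phi(q+\delta\theta)$. Then $K(\Phi)=\delta(\theta-\Phi)$. Hence $\varphi<\Phi<\theta$, and $\Phi\to\theta$ as $\delta\to\infty$. Proposition~\ref{prop:mixture} and \eqref{eq:kendall}, with $s=\delta\theta$, give
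\[
\theta\int_0^\infty e^{-\theta z}V_{\delta,z/\delta}(x)\,dz=K(\Phi)\int_0^\infty e^{-\Phi y}\WW(x+y)\,dy .
\]
The limit of the right side is
\begin{equation}\label{eq:double}
K(\theta)\int_0^\infty e^{-\theta y}\WW(x+y)\,dy=\theta\int_0^\infty e^{-\theta z}V^z(x)\,dz+\tfrac12\sigma^2\theta\,\WW(x).
\end{equation}
To check \eqref{eq:double}, use the identity
\[
\int_0^\infty(e^{-tu}-e^{-\theta u})k(u)\,du=\frac{K(\theta)}\theta-\frac{K(t)}t-\frac{\sigma^2}2(\theta-t).
\]
It shows that both sides have Laplace transform $(K(\theta)-K(t))/((\theta-t)K(t))$ in $x$.

By the continuity theorem for Laplace transforms, the measures $V_{\delta,z/\delta}(x)\,dz$ converge vaguely on $(0,\infty)$ to $V^z(x)\,dz$. Their densities are monotone in $z$ and the limit is continuous in $z$, so they converge for each $z>0$. Monotonicity in $x$ and continuity of $V^z$ make the convergence locally uniform in $x$.
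\end{proof}

\section{Impulse strategies with Parisian ruin}\label{sec:impulse}

\subsection{Representation of the value function}\label{sec:repr}
Our candidates for $v_*$ have the form
\begin{equation}\label{eq:cand}
F=MV-\WW*h,
\end{equation}
where $M>0$, and $h\ge0$ is Borel, locally bounded and zero on $(-\infty,\varepsilon]$ for some $\varepsilon>0$. This form lets us verify optimality without It\^o's formula and without tracking the Parisian clock.

\begin{lemma}\label{lem:pot}
Let $F$ be as in \eqref{eq:cand}, with $F\ge0$ on $[0,\infty)$. Let $T$ be a stopping time with $R_T\ge0$ on $\{T<\kappa^r\}$. Then for $x\ge0$,
\[
F(x)\ge\E_x\Bigl[e^{-qT}F(R_T)\one_{\{T<\kappa^r\}}+\int_0^{T\wedge\kappa^r}e^{-qt}h(R_t)\,dt\Bigr].
\]
Equality holds if $T\le\kappa_a^+$ for some $a\geq x$.
\end{lemma}

\begin{proof}
Fix $a>\varepsilon$. For $x\in[0,a]$ put $G(x)=\E_x\int_0^{\kappa_a^+\wedge\kappa^r}e^{-qt}h(R_t)\,dt$. Let $S$ be the first time, at or after the first passage below zero, at which $R\ge0$. Put $P(x)=\E_x[e^{-qS};S<\kappa_a^+\wedge\kappa^r]$.

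Until its first passage below zero, $R$ moves as $Y$. The two-sided exit formula and the killed resolvent of $Y$ \cite[Theorems 8.1 and 8.7]{K14} give
\[
\frac{V(x)}{V(a)}=\frac{\WW(x)}{\WW(a)}+\frac{P(x)}{V(a)},\qquad
G(x)=\frac{\WW(x)}{\WW(a)}(\WW*h)(a)-(\WW*h)(x)+G(0)P(x).
\]
So $G=G(0)V+B\,\WW-\WW*h$ on $[0,a]$ for some constant $B$. On $[0,\varepsilon]$, \eqref{eq:exit} shows that $G=G(0)V$, and hence $B=0$. Since $G(a)=0$, we get $G(0)=(\WW*h)(a)/V(a)$. Therefore $F=G+F(a)V/V(a)$ on $[0,a]$. This is the asserted equality for $T=\kappa_a^+$.

The strong Markov property extends the equality to $T\le\kappa_a^+$. For general $T$, apply it to $T\wedge\kappa_a^+$ and let $a\to\infty$, using Fatou's lemma.
\end{proof}

For a function $F$ on $[0,\infty)$ let
\[
\Delta_F(x)=\sup_{0\le y\le x}\bigl(F(y)-y\bigr)-\bigl(F(x)-x\bigr).
\]
We call $F$ \emph{feasible} if $\Delta_F\le\beta$. A \emph{contact point} of a feasible $F$ is a point with $\Delta_F(x)=\beta$. For continuous $F$, a contact point is a local minimum of $F-\id$. Note also that $\Delta_F$ does not increase on an interval where $F-\id$ is nondecreasing.

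\begin{lemma}[Verification Lemma]\label{lem:ver}
Let $F$ be as in \eqref{eq:cand}. Suppose that it is nonnegative, nondecreasing and feasible on $[0,\infty)$.
\begin{enumerate}[(i)]
\item We have $v_*\le F$.
\item Let $\pi$ be a stationary policy with finitely many targets. Suppose that $D$ contains a half-line and that $h=0$ outside $D$. Put $\mathcal E(x)=F(x)-F(y(x))-(x-y(x)-\beta)$, and let $Z_n$ be the surplus just before the $n$th payment. Then
\[
F(x)-v_\pi(x)=\E_x\sum_{n\ge1}e^{-qT_n}\mathcal E(Z_n)\one_{\{T_n<\kappa^r\}} .
\]
In particular, if $\mathcal E=0$ on $D$, then $\pi$ is optimal and $v_*=F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions give $F(x)-F(y)\ge(x-y-\beta)^+$ for $x\ge y\ge0$. Use this at each payment, and Lemma~\ref{lem:pot} between payments. For any strategy we obtain
\[
F(x)\ge\E_x\sum_{n\geq1} e^{-qT_n}(\xi_n-\beta)^+\one_{\{T_n<\kappa^r\}},
\]
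which proves (i).

In (ii), Lemma~\ref{lem:pot} holds with equality between payments, and its integral term vanishes. The targets lie outside the closed set $D$. So the expected discount factor between two payments is at most a constant smaller than one, and the remainder after $n$ payments tends to zero.
\end{proof}

By \eqref{eq:exit}, as in \cite[Proposition 2]{CK}, the value of the $(c_1,c_2)$ policy is
\begin{equation}\label{eq:c1c2}
\frac{c_2-c_1-\beta}{V(c_2)-V(c_1)}\,V(x)\quad\text{for }0\le x\le c_2,
\end{equation}
continued with slope one for $x>c_2$. Let
\[
M(\beta)=\sup_{0\le y<x}\frac{x-y-\beta}{V(x)-V(y)}>0 ,
\]
and call a maximiser $(y,x)$ a \emph{best pair}, with \emph{upper level} $x$. By \eqref{eq:growth}, for $\beta\ge t$ and $x\ge2t$,
\begin{equation}\label{eq:tight}
\frac{x-y-\beta}{V(x)-V(y)}\le\frac{x\,\vartheta(t)^{x/t-2}}{1-\vartheta(t)} .
\end{equation}
So best pairs exist and form a compact set. The function $M(\beta)V$ is feasible, and its contact points are the upper levels of the best pairs. The proof of Lemma~\ref{lem:ver} with $F=M(\beta)V$ shows that $v_\pi$ is always well defined. Taking $x=0$ in \eqref{eq:c1c2}, we see that an optimal $(c_1,c_2)$ policy must be a best pair.

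\subsection{Optimality for completely monotone jumps}
In this subsection we assume (CM). For $b\ge0$, let $\mathcal H_b$ be the class of functions
\[
F(x)=\int\WW(x+y)\,\mu(dy),\qquad x\in\mathbb R,
\]
where $\mu$ is a signed measure on $[-b,\infty)$ with $\int e^{\varphi y}|\mu|(dy)<\infty$. By Proposition~\ref{prop:mixture}, $V\in\mathcal H_0$. On $(b,\infty)$, such an $F$ is real-analytic and satisfies $(\Gamma-q)F=0$. By \eqref{eq:spectral},
\begin{equation}\label{eq:F}
F(x)=Ae^{\varphi x}-\int e^{-\rho x}\,\widehat\mu(\rho)\,\eta(d\rho),\quad x>b,\qquad A=\frac{\widehat\mu(-\varphi)}{\psi_Y'(\varphi)} .
\end{equation}
The integral is bounded for $x\ge b+1$. Hence $F(x)\to\infty$ if and only if $A>0$.

\begin{lemma}\label{lem:shape}
Let $F\in\mathcal H_b$ with $A>0$. Suppose that, for some $\rho_0\in[0,\infty]$, we have $\widehat\mu\ge0$ on $(0,\rho_0)$ and $\widehat\mu\le0$ on $(\rho_0,\infty)$. Let $d>b$ be a local minimum of $F-\id$. Then $F$ is convex on $[d,\infty)$, or $F$ is strictly convex on $(b,d+\varepsilon)$ for some $\varepsilon>0$. The first alternative holds if $\widehat\mu$ has constant sign $\eta$-a.e.\ on $(0,\infty)$.
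\end{lemma}

\begin{proof}
If $\widehat\mu\le0$ $\eta$-a.e.\ on $(0,\infty)$, then $F''>0$. If $\widehat\mu\ge0$ $\eta$-a.e.\ there, then $e^{-\varphi x}F''(x)$ is nondecreasing, and $F''(d)\ge0$. In both cases $F$ is convex on $[d,\infty)$.

Otherwise $0<\rho_0<\infty$, and
\[
e^{-(\varphi+\rho_0)x}\bigl(e^{\rho_0x}F''(x)\bigr)'=A\varphi^2(\varphi+\rho_0)-\int\rho^2(\rho_0-\rho)\,\widehat\mu(\rho)\,e^{-(\varphi+\rho)x}\,\eta(d\rho).
\]
The integrand is nonnegative, so the right side is nondecreasing in $x$. Thus $e^{\rho_0x}F''$ first decreases and then increases, where either phase may be absent. So $\{x>b:F''(x)<0\}$ is an interval, possibly empty. The point $d$ is not in its closure, since $F'(d)=1$ and $F-\id$ has a local minimum at $d$. As $F''$ is analytic and not identically zero, the two alternatives follow.
\end{proof}

For $F\in\mathcal H_b$ and $d>b$ with $F'(d)=1$, define
\[
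F^d(x)=F(x\wedge d)+(x-d)^+,\qquad h_{F,d}(x)=(q-\Gamma)F^d(x)\,\one_{\{x>d\}} .
\]
Part (iii) of the next lemma uses the comparison of two barriers introduced by Loeffen \cite{L08}.

\begin{lemma}\label{lem:cut}
Suppose in addition that $F$ is nonnegative and nondecreasing on $(-\infty,d]$. Then:
\begin{enumerate}[(i)]
\item $h_{F,d}$ is locally bounded and $F^d=F-\WW*h_{F,d}$;
\item $h_{F,d}$ is real-analytic on $(d,\infty)$;
\item if $x>d$ and $F$ is convex on $[d,x]$, then $h_{F,d}(x)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $H=F-F^d$ is $C^1$, vanishes on $(-\infty,d]$ and is smooth on $[d,\infty)$. Moreover $H$, $H'$ and $H''$ are $O(e^{\varphi x})$. Away from $d$ we have $(\Gamma-q)H=h_{F,d}$. Hence $h_{F,d}$ is locally bounded, and its Laplace transform is $\psi_Y-q$ times that of $H$. This means that $H=\WW*h_{F,d}$.

(ii) For $x>d$, direct substitution gives
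\[
h_{F,d}(x)=\mathrm{const}+\int_1^{x-d}k(u)\,du+\int_{(-\infty,d]}\bPi(x-y)\,dF(y).
\]
Both integrals are analytic in $x$, because $\bPi$ is completely monotone.

(iii) Here $F'(x)\ge1$. The function $J=F^d-F/F'(x)$ is nonnegative and nondecreasing on $(-\infty,x]$. Also $J'(x)=0$ and $J''(x)\le0$. Therefore $-h_{F,d}(x)=(\Gamma-q)J(x)\le0$.
\end{proof}

\begin{theorem}\label{thm:two}
Assume (CM), and let $\delta\ge0$ and $r,q,\beta>0$. Let $(c_1,c_2)$ be a best pair with the largest upper level. Put $F=M(\beta)V$ and $h=h_{F,c_2}$.
\begin{enumerate}[(i)]
\item If $h\ge0$, then the $(c_1,c_2)$ policy is optimal.
\item Otherwise $c_1=0$, and no policy of $(c_1,c_2)$ type is optimal. Put
\[
b_0=\inf\{x>c_2:h(x)<0\},\qquad F_b=F-\WW*(h\one_{(c_2,b)}).
\]
There is a largest $b^*\in[c_2,b_0]$ for which $F_{b^*}$ is feasible, and $c_2<b^*<b_0$. The function $F_{b^*}$ has a contact point $d_2\ge b_0$. Let $d_1$ maximise $F_{b^*}-\id$ on $[0,d_2]$. Then the following two-band policy is optimal:
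\[
\text{reduce the surplus to $0$ on $[c_2,b^*]$, and to $d_1$ on $[d_2,\infty)$.}
\]
Its value is $v_*(x)=F_{b^*}(x\wedge d_2)+(x-d_2)^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $c_2$ is a contact point, $F'(c_2)=1$. The function $F^{c_2}=F-\WW*h$ is nondecreasing and feasible. Part (i) therefore follows from Lemma~\ref{lem:ver}. We now assume that $h$ takes a negative value.

\emph{Step 1: the lower band.} By Lemma~\ref{lem:cut}(iii), $F$ is not convex on $[c_2,\infty)$. Proposition~\ref{prop:sign} allows us to apply Lemma~\ref{lem:shape}, so $F$ is strictly convex on $(0,c_2+\varepsilon)$. Hence $F-\id$ is strictly decreasing on $[0,c_2]$, and $c_1=0$. Lemma~\ref{lem:cut}(iii) also gives $b_0>c_2$.

For $b\in[c_2,b_0]$ we have
\begin{equation}\label{eq:Fb}
F_b=F^{c_2}+\WW*(h\one_{(b,\infty)}).
\end{equation}
Thus $F_b-\id$ equals $F(0)-\beta$ on $[c_2,b]$ and is nondecreasing on $[b,b_0]$. Consequently
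\begin{equation}\label{eq:auto}
\Delta_{F_b}\le\beta\quad\text{on }[0,b_0],\qquad\text{for every }b\in[c_2,b_0].
\end{equation}
By analyticity, $h<0$ on an interval immediately to the right of $b_0$. There $F_{b_0}-\id<F(0)-\beta$, so $F_{b_0}$ is not feasible. The set of feasible $b$ is closed and contains $c_2$. Hence $b^*$ exists and $b^*<b_0$.

\emph{Step 2: a second contact point.} We have $F_b\in\mathcal H_b$, with a measure $\mu^b$ such that
\begin{equation}\label{eq:mub}
\widehat{\mu^b}(\rho)=M(\beta)\,\widehat\mu_r(\rho)-\int_{c_2}^be^{\rho y}h(y)\,dy .
\end{equation}
The coefficient $A_b$ in \eqref{eq:F} is continuous in $b$. Feasibility forces $F_{b^*}(x)\to\infty$, so $A_{b^*}>0$. By \eqref{eq:F} there is a constant $C$, independent of $b\in[c_2,b_0]$, such that $F_b'(x)\ge A_b\varphi e^{\varphi x}-C$ for $x\ge b_0+1$. So there is $L>b_0$ such that $F_b'>1$ on $[L,\infty)$ for all $b$ near $b^*$.

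Suppose that $F_{b^*}$ has no contact point in $[b_0,L]$. As $b\downarrow b^*$, we have $F_b\to F_{b^*}$ uniformly on $[0,L]$. For $b$ slightly above $b^*$ we then get $\Delta_{F_b}<\beta$ on $[b_0,L]$, and hence on $[b_0,\infty)$. Together with \eqref{eq:auto}, this contradicts the maximality of $b^*$. So a contact point $d_2\ge b_0$ exists. Since $F_{c_2}=F$ has no contact point above $c_2$, we also get $b^*>c_2$.

\emph{Step 3: there is no third band.} Write $G=F_{b^*}$. For $b=b^*$, the integral in \eqref{eq:mub} is nonnegative and nondecreasing in $\rho$. By Proposition~\ref{prop:sign}, if $\widehat{\mu^{b^*}}(\rho')>0$, then $\widehat{\mu^{b^*}}(\rho)>0$ for all $0<\rho<\rho'$. So Lemma~\ref{lem:shape} applies to $G$ at $d_2$. Its second alternative would give $G'<1$ on $(b^*,d_2)$, whereas $G'\ge1$ on $(b^*,b_0)$ by Step 1. Therefore $G$ is convex on $[d_2,\infty)$.

Next we check that $G$ is nondecreasing. It is so on $(-\infty,b_0]$. Suppose that $G'$ has a first zero $x$ in $(b^*,\infty)$. Then $G$ is nondecreasing on $(-\infty,x]$ and $G''(x)\le0$. This gives $(\Gamma-q)G(x)\le-qG(x)<0$, which is impossible.

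Lemma~\ref{lem:cut} now shows that $h_{G,d_2}\ge0$ and
\[
G^{d_2}=M(\beta)V-\WW*\bigl(h\one_{(c_2,b^*)}+h_{G,d_2}\bigr).
\]
The function in brackets is nonnegative and vanishes outside $D=[c_2,b^*]\cup[d_2,\infty)$. The function $G^{d_2}$ is nondecreasing and feasible, and every point of $D$ is a contact point of it. The targets $0$ and $d_1$ lie outside $D$, because $\Delta_G$ vanishes at them. They give $\mathcal E=0$ on $D$. By Lemma~\ref{lem:ver}, the two-band policy is optimal and $v_*=G^{d_2}$.

\emph{Step 4: one band is not enough.} An optimal policy of $(c_1,c_2)$ type would be a best pair, so its value would have slope one on $[c_2,\infty)$. But $h$ is nonnegative and not a.e.\ zero on $(b^*,b_0)$. So \eqref{eq:Fb} gives $v_*(b_0)-v_*(b^*)>b_0-b^*$.
\end{proof}

For a fixed delay, the second band can appear only at intermediate subsidy rates.

\begin{cor}\label{cor:one}
Assume (CM). If $\delta=0$, or if $\delta\ge\E[Y_r^+]/(r(e^{qr}-1))$, then a $(c_1,c_2)$ policy is optimal for every $\beta>0$.
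\end{cor}

\begin{proof}
If $\delta=0$, then $\widehat\mu_r>0$. In the other case,
\[
\widehat\mu_r(0)=e^{-qr}\,\E[X_r^+]/r-\delta\le0,
\]
so $\widehat\mu_r\le0$ on $(0,\infty)$ by Proposition~\ref{prop:sign}. In both cases Lemmas~\ref{lem:shape} and~\ref{lem:cut}(iii) give $h\ge0$ in Theorem~\ref{thm:two}.
\end{proof}

\subsection{The models in which one band always suffices}
We now drop (CM). The next lemma turns a dip of the function $f$ from \eqref{eq:Vz} into a failure of all $(c_1,c_2)$ policies.

\begin{lemma}\label{lem:fail}
Fix $Y$, $q$ and $z>0$. Suppose that there are $0<x_0<x_1<x_2$ with
\begin{equation}\label{eq:dip}
f(0)<\inf_{x\ge x_0}f(x)\qquad\text{and}\qquad f(x_1)>f(x_2).
\end{equation}
Then for every large enough $\delta$, with $r=z/\delta$, there is $\beta>0$ for which no $(c_1,c_2)$ policy is optimal.
\end{lemma}

\begin{proof}
\emph{Step 1.} Define best pairs for $V^z$ as for $V$, and write $M^z(\beta)$ for the maximum. By Lemma~\ref{lem:limit}, the bound \eqref{eq:tight} holds for $V^z$ too. Pairs $(0,x)$ with small $x$ show that $\liminf_{\beta\downarrow0}M^z(\beta)\ge1/f(0)$, where $1/0=\infty$. Fix $\beta_0$ with $M^z(\beta_0)\inf_{x\ge x_0}f(x)>1$. Then $M^z(\beta_0)V^z-\id$ is strictly increasing on $[x_0,\infty)$. So all best pairs of $V^z$ at cost $\beta_0$ have upper level at most $x_0$.

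Fix $x'\in(x_0,x_1)$. The function $V^z$ is not convex on $(x',\infty)$. By Lemma~\ref{lem:limit} and \eqref{eq:tight}, best pairs of $V$ accumulate only at best pairs of $V^z$. Hence, for large $\delta$, all best pairs of $V$ at cost $\beta_0$ have upper level below $x'$, and $V$ is not convex on $(x',\infty)$.

\emph{Step 2.} Fix such a $\delta$, and suppose that for every $\beta\ge\beta_0$ some $(c_1,c_2)$ policy is optimal. The set of triples $(\beta,c_1,c_2)$ for which this happens is closed, because the value \eqref{eq:c1c2} is continuous in the triple. It is bounded when $\beta$ is bounded, by \eqref{eq:tight}.

Let $J_\beta$ be the convex hull of the optimal levels $c_2$ at cost $\beta$. Two optimal policies have the same value, so $M(\beta)V-\id$ is constant on $J_\beta$. The endpoints of $J_\beta$ are contact points. Hence every point of $J_\beta$ is a local minimum of $M(\beta)V-\id$.

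Let $x>x'$, and suppose that $x$ lies in no $J_\beta$. Consider the set of $\beta\ge\beta_0$ for which $J_\beta$ lies to the left of $x$, and the set for which it lies to the right. These sets are closed, disjoint and cover $[\beta_0,\infty)$. The first contains $\beta_0$. The second contains all $\beta\ge\max(x,\beta_0)$, since $c_2>\beta$. This contradicts connectedness.

So $V$ has a local supporting line from below at each point of $(x',\infty)$. A continuous function with this property is convex. Indeed, if it exceeded a chord, the last point of maximal excess would have no such line. This contradicts Step 1.
\end{proof}

\begin{theorem}\label{thm:rigid}
Fix $\sigma\ge0$ and a L\'evy measure $\Pi$, not both zero. The following are equivalent.
\begin{enumerate}[(a)]
\item For every drift for which $Y$ does not have monotone paths, every $\delta\ge0$ and all $r,q,\beta>0$, some $(c_1,c_2)$ policy is optimal.
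\item Either $\Pi=0$, or $\sigma=0$ and $\Pi(dx)=\lambda\alpha e^{-\alpha x}dx$ for some $\lambda,\alpha>0$.
\end{enumerate}
If (b) fails and $\int_1^\infty x\,\Pi(dx)<\infty$, then (a) fails for some parameters with $\E Y_1>0$.
\end{theorem}

\begin{proof}
Under (b), condition (CM) holds and $\eta$ is a single atom. Lemmas~\ref{lem:shape} and~\ref{lem:cut}(iii) and Theorem~\ref{thm:two}(i) then give (a). This recovers the optimality statements of \cite{CK}. Now suppose that (b) fails, so that $\Pi\ne0$. By Lemma~\ref{lem:fail}, it suffices to find a drift, $q$ and $z$ satisfying \eqref{eq:dip}.

\emph{Unbounded variation.} Here $f(0)=k(z)\WW(0)=0$ and $f\ge q\WW$. So the first inequality in \eqref{eq:dip} holds for every $x_0>0$. Fix any $q>0$. Choose $z>0$ and $0<x_1<x_2$ such that $k$ is continuous at $z+x_1$ and $z+x_2$, and $k(z+x_1)>k(z+x_2)$.

Let $\gamma\to\infty$. The Laplace transform $\gamma\theta/(\psi_Y(\theta)-q)$ of $\gamma\WW(du)$ tends to $1$. So these measures converge vaguely to the unit mass at zero, and $\gamma f(x_i)\to k(z+x_i)$. Thus \eqref{eq:dip} holds for all large $\gamma$. If the mean is finite, then $\E Y_1>0$ for large $\gamma$.

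\emph{Bounded variation, Step 1.} Let $\lambda=\bPi(0+)\in(0,\infty]$, and let $\nu=-\bPi'$, which exists a.e. We read $\nu/\lambda$ as zero if $\lambda=\infty$. In all cases $\int_0^\infty\nu/\lambda\le1$. We claim that there are $c,\bar x>0$ and a point of differentiability $z>0$ with
\begin{equation}\label{eq:choice}
\frac{\nu(z)}\lambda<\frac{\bPi(z)}c<Q(z,\bar x):=\frac{\bPi(z)-\bPi(z+\bar x)}{\int_0^{\bar x}\bPi(u)\,du}.
\end{equation}

Suppose first that $\mathfrak m=\int_0^\infty\bPi(u)\,du$ is finite. If $\nu/\lambda\ge\bPi/\mathfrak m$ a.e., then integration forces $\lambda<\infty$, $\int\nu=\lambda$ and equality a.e. Then $\bPi$ is absolutely continuous and exponential, which is excluded. So $\nu(z)/\lambda<\bPi(z)/\mathfrak m$ for some $z$. Take $c>\mathfrak m$ close to $\mathfrak m$. Then take $\bar x$ large, noting that $Q(z,\bar x)\to\bPi(z)/\mathfrak m$. This gives \eqref{eq:choice}, with $\E Y_1=c-\mathfrak m>0$.

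Suppose next that $\mathfrak m=\infty$. We have $\int_0^\infty Q(z,n)\,dz=1$ for every $n\ge1$. If $\nu/\lambda\ge Q(\cdot,n)$ a.e.\ for all $n$, then equality holds a.e.\ for all $n$. This is impossible, since $Q(z,n)\to0$ as $n\to\infty$. So $\nu(z)/\lambda<Q(z,n)$ for some $z$ and $n$, and we can choose $c$ to get \eqref{eq:choice}.

\emph{Step 2.} By \eqref{eq:renewal}, the function $g_q=f/f(0)$ solves
\begin{equation}\label{eq:gq}
g_q(x)=\frac{q+\bPi(z+x)}{q+\bPi(z)}+\frac1c\int_0^x\bigl(q+\bPi(x-y)\bigr)g_q(y)\,dy .
\end{equation}
This equation also defines $g_0$. Its Neumann series shows that $g_q(x)$ is nondecreasing in $q\ge0$, and continuous in $q$ locally uniformly in $x$. Equation \eqref{eq:gq} also gives
\begin{equation}\label{eq:lower}
g_q(x)\ge\frac{q\,e^{qx/c}}{q+\bPi(z)},\qquad g_0(x)\ge\frac{\bPi(z+x)}{\bPi(z)}\Bigl(1+\frac1c\int_0^x\bPi(u)\,du\Bigr).
\end{equation}
By the first inequality in \eqref{eq:choice}, the last expression exceeds $1$ for small $x>0$. Hence $S=\sup_{[0,\bar x]}g_0>1$. By \eqref{eq:gq} and the second inequality in \eqref{eq:choice},
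\[
g_0(\bar x)\le S\Bigl(\frac{\bPi(z+\bar x)}{\bPi(z)}+\frac1c\int_0^{\bar x}\bPi(u)\,du\Bigr)<S .
\]
So there is $x_0\in(0,\bar x)$ with $g_0(x_0)>\max(1,g_0(\bar x))$.

\emph{Step 3.} Let $I(q)=\inf_{x\ge x_0}g_q(x)$. By \eqref{eq:lower}, $I$ is continuous on $(0,\infty)$ and tends to infinity. Moreover $\limsup_{q\downarrow0}I(q)\le g_0(\bar x)$. Hence there is $q>0$ with
\[
1<I(q)<g_0(x_0)\le g_q(x_0).
\]
Choose $x_2>x_0$ with $g_q(x_2)<g_q(x_0)$. By right-continuity, there is $x_1\in(x_0,x_2)$ with $g_q(x_1)>g_q(x_2)$. This is \eqref{eq:dip}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Completely monotone densities}
Linear Brownian motion and the Cram\'er--Lundberg process with exponential claims always need just one band. For every other pair $(\sigma,\Pi)$ satisfying (CM), Theorems~\ref{thm:two} and~\ref{thm:rigid} show that two bands always suffice, and that the two-band case of Theorem~\ref{thm:two} occurs for some parameters. This covers proper mixtures of exponential claims, gamma processes, and spectrally negative stable processes with drift.

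It also covers the sum of the two one-band models, that is, a Brownian motion with exponential claims. For this process, the proof of Theorem~\ref{thm:rigid} produces a two-band case for every discount rate and every sufficiently large premium rate.

\subsection{Log-convex densities}
Under classical ruin, a log-convex L\'evy density guarantees one band \cite{L09a}. Here it gives no bound at all.

\begin{theorem}\label{thm:many}
For every $n\ge2$ there are a Cram\'er--Lundberg process $Y$ with a log-convex claim density and constants $\delta,r,q,\beta>0$ such that no stationary policy with fewer than $n$ bands is optimal.
\end{theorem}

\begin{proof}
We prescribe a function with $n$ bands and adjust the claim density to fit it.

\emph{Step 1: a base model.} Let $M=2e^2$, $\alpha=1/(1+e^2)$ and $q=\frac12-\frac32e^{-2}>0$. Define
\[
\nu_0(x)=\begin{cases}e^{-x},&0<x\le2,\\ (1+e^{2-x})/M,&2\le x\le4,\\ (1+e^{-2})e^{-\alpha(x-4)}/M,&x\ge4.\end{cases}
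\]
This function is continuous and log-convex, and $(\log\nu_0)''>0$ on $(2,4)$. Put $k_0(x)=q+\int_x^\infty\nu_0$. Since $\int_2^\infty\nu_0=\frac12+\frac52e^{-2}$, we have $k_0(x)=1+e^{-x}$ on $[0,2]$. Let
\[
c=Mk_0(2),\qquad h_0(x)=Mk_0(x+2)+\int_0^xk_0(u)\,du-c .
\]
Then $h_0(0)=0$ and $h_0'(x)=k_0(x)-M\nu_0(x+2)$. So $h_0=0$ on $[0,2]$.

For $x>2$ we have $M\nu_0(x+2)=k_0(2)e^{-\alpha(x-2)}$, and $\alpha=-k_0'(2)/k_0(2)$. The function $k_0$ is strictly log-convex, being a positive constant plus a log-convex, strictly convex function. Hence $h_0$ is strictly increasing on $[2,\infty)$.

\emph{Step 2: the perturbation.} Choose a smooth function $N$ on $[0,\infty)$ with these properties:
\begin{itemize}
\item $N=0$ on $[0,\frac14]$, and $N$ increases to $2n$ at $\frac12$;
\item on $[\frac12,\infty)$ its values lie in $[2n-1,2n]$, and its total decrease is at most $n$;
\item the set $D=\{x>\frac12:N(x)=2n-1\}$ consists of $n$ disjoint nondegenerate closed intervals, and the last one contains $[1,\infty)$.
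\end{itemize}
Let $h_1\ge0$ be smooth, zero outside $D$ and positive in the interior of $D$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[\frac32,\infty)$. Then
\[
p=\chi\cdot(cN'+h_1-k_0*N')
\]
is smooth and supported in $[\frac14,\frac32]$. For small $\varepsilon>0$, the function
\[
\nu(x)=\nu_0(x)-\frac\varepsilon M\,p'(x-2)
\]
is positive and log-convex. Let $Y$ have drift $c$ and L\'evy density $\nu$. Then $k(x)=k_0(x)+\frac\varepsilon Mp(x-2)$. Put
\[
\beta=\varepsilon,\qquad v(x)=M+x+\varepsilon N(x),\qquad h=Mk(2+\cdot)+k*v'-cv'\quad\text{on }[0,\infty).
\]
For small $\varepsilon$ the function $v$ is increasing. It is feasible, and its set of contact points is $D$. By \eqref{eq:renewal},
\begin{equation}\label{eq:v}
v=M+\WW*\bigl(Mk(2+\cdot)-h\bigr).
\end{equation}

We check the sign of $h$. Since $k=k_0$ on $[0,\frac94]$, we have $h=\varepsilon h_1$ on $[0,1]$, and
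\[
h=h_0+\varepsilon\bigl(\chi h_1+(1-\chi)\,k_0*N'\bigr)\quad\text{on }[1,\tfrac94].
\]
On the latter interval $k_0*N'\ge2n-2\cdot n=0$, because $1\le k_0\le2$ on $[0,2]$. On $[\frac94,\infty)$ we have $h\ge h_0(\frac94)-O(\varepsilon)>0$. Fix $\varepsilon$ small enough for all these statements. Then $h$ is continuous, nonnegative, zero outside $D$, and positive somewhere in each component of $D$.

\emph{Step 3: the Parisian model.} Let $r=2/\delta$ and $k_\delta(x)=\int k(x+y)\,m_r(dy)$. Proposition~\ref{prop:mixture} and \eqref{eq:renewal} show that $cV(x)-\int_0^\infty k(u)V(x-u)\,du$ is constant for $x\ge0$. Using $V(-y)=m_r([y,\infty))$, we rewrite this as
\[
c(V-1)=1*k_\delta+k*(V-1).
\]
Hence $V=1+\WW*k_\delta$ on $[0,\infty)$.

The measure $m_r$ has mass at least $e^{-k(0)r}$ at the point $(c+\delta)r$, coming from the event that no claim occurs before time $r$. This point tends to $2$ as $\delta\to\infty$. Since $k$ is bounded, Lipschitz and at least $q$, it follows that $k_\delta/k(2+\cdot)\to1$ uniformly. So we can choose $M_\delta\ge M$ with $M_\delta\to M$ and $M_\delta k_\delta\ge Mk(2+\cdot)$.

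Put $F_\delta=M_\delta V-\WW*h$. By \eqref{eq:v}, the difference $F_\delta-v$ is nonnegative and nondecreasing, and it tends to zero locally uniformly. Thus Lemma~\ref{lem:ver} applies to $F_\delta$, and $v_*\le F_\delta$.

Apply Lemma~\ref{lem:ver}(ii) to the policy with payment set $D$ and target $\frac12$. Here $\mathcal E\to0$ locally uniformly on $D$. The surplus never exceeds $\max(x,1)$. The expected sum of the discount factors is at most $1/(1-\vartheta(t))$ for a small fixed $t$. Therefore
\begin{equation}\label{eq:conv}
F_\delta-v_*\to0\quad\text{and}\quad v_*\to v\qquad\text{locally uniformly as }\delta\to\infty .
\end{equation}

\emph{Step 4: counting bands.} In each component of $D$, fix an interval $[x_j-t,x_j+t]$ on which $h\ge h_{\min}>0$. In each of the $n-1$ gaps between the components, fix a point $y_j$. Consider an optimal stationary policy with payment set $D'$.

At every $x\in D'$ we have $\Delta_{v_*}(x)\ge\beta$. But $\Delta_v(y_j)<\beta$. By \eqref{eq:conv}, no $y_j$ belongs to $D'$ when $\delta$ is large.

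Suppose that $D'$ misses $[x_j-t,x_j+t]$, and let $T$ be the entrance time of $R$ into $D'$. Then $v_*(x_j)=\E_{x_j}[e^{-qT}v_*(R_T);T<\kappa^r]$. Lemma~\ref{lem:pot} and $v_*\le F_\delta$ give
\[
F_\delta(x_j)-v_*(x_j)\ge h_{\min}\,\frac{1-\vartheta(t)}q .
\]
For large $\delta$ this contradicts \eqref{eq:conv}. So $D'$ meets all $n$ intervals and avoids the points between them. It therefore has at least $n$ components.
\end{proof}

\end{document}
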